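# Sensor and SNR Thresholds for Parameter Estimation of Jump Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limits of identifying a deterministic jump linear model from noisy input-output data are determined. The model has $K$ submodels, $m$ inputs and $p$ outputs, and its switching is arbitrary. It is shown that a typical system can be identified from a record of polynomial length if $\mathrm{SNR}\ge K^{(2+\eta)/p}$, and cannot if $\mathrm{SNR}\le K^{(2-\eta)/p}$. At high SNR, about $2\log K/\log\mathrm{SNR}$ output sensors are therefore necessary and sufficient, in place of the $(K-1)m$ required by spectral clustering on the signal subspace. The obstruction below the threshold is present in every system of bounded output power. For fixed $m$ and $p$, a polynomial-time algorithm reaches the threshold, and the exponential growth of the record length below it is determined. A second sharp threshold separates the SNRs at which the clairvoyant Cramér–Rao bound is attainable from those at which it is not.

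## I. INTRODUCTION

We study how many sensors, and how high a signal-to-noise ratio (SNR), are needed to identify a deterministic jump linear model (JLM). At each time such a model applies one of $K$ unknown matrices $\Theta_1,\dots,\Theta_K\in\mathbb R^{p\times m}$, its submodels or *modes*, to an unknown input. Input and output are both measured in noise.

No model is assumed for the switching. In particular the input may trigger it, as in a piecewise linear model (PLM) whose input domain is partitioned arbitrarily.

Li, Dong, Ji and Tong [1] estimate such models by spectral clustering on subspace (SCS). Their paper leaves three questions open.

1. SCS requires $p\ge (K-1)m$ outputs. How many does the problem itself require?
2. SCS degrades below an SNR threshold that [1] does not characterize. Is there a threshold below which every estimator fails, and where is it?
3. In simulations SCS reaches the *clairvoyant* Cramér–Rao bound (C-CRB), the bound for an observer who knows the switching. At what SNR does this become possible?

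We answer all three, with sharp exponents, for large $K$. The first two turn out to be one question. The deciding factor is whether the $K$ outputs $\Theta_1d,\dots,\Theta_Kd$ that a single input $d$ could produce can be resolved at the given noise level. Large distances between the matrices do not help.

### A. Related Work

A survey of hybrid system identification is given in [2]. The relevant literature falls into three groups.

*Clustering and optimization.* Local regressions are clustered in [3], and the entries of a projection matrix in [1]. For noisy subspace clustering, [4], [5] give sufficient conditions when the points are random and the subspaces have small affinity. Exact switching regression is NP-hard, though polynomial in the record length when the dimension and $K$ are fixed [6].

*Algebraic methods.* The hybrid decoupling polynomial of [7] is a product of $K$ residuals, and [8] removes its noise bias to obtain consistent estimates. These methods use moments whose order grows linearly in $K$. We also use products of residuals, but only a bounded number at a time.

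*Mixture models.* When the labels are independent of a Gaussian input, the JLM is a mixture of linear regressions. For well-conditioned, linearly independent regressors, one output and polynomially many samples then suffice at any fixed SNR [9]. See [10], [11] for general regressors; [10] also gives a superpolynomial lower bound for closely spaced ones. Specific selection rules, such as taking the maximum, are treated in [12]. Our converse shows that these positive results do not survive arbitrary switching.

The closest results concern Gaussian location mixtures. Anderson *et al.* [13] show that exponentially close mixtures can be placed on random points in low dimension, and [14] finds the separation needed for polynomial sample size. Romanov, Bendory and Ordentlich [15] show that an equal-weight mixture with random centers is as easy to learn as a labeled one exactly when its rate is below channel capacity. Above capacity they prove that the sample size is superlinear.

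Our first threshold also has the form of a capacity, and our converse builds on the idea of [13]. Here, however, the centers move with an input that is observed only in noise, the label probabilities may change at every sample, and there are two distinct thresholds.

We borrow several tools: unbiased estimation through imaginary noise [16], splitting a Gaussian observation into independent copies [17], corrected least squares [18], and Chebyshev expansions, Jackson kernels and maximal-volume bases from approximation theory [19].

### B. Summary of results, contributions, and organization

Theorem 1 is a converse for every system and every input. Below $\mathrm{SNR}=K^{2/p}$, most modes can be masked: a mode can be active for a fair share of the time while the record is nearly indistinguishable from one in which it never occurs.

Theorem 2 shows that random systems are identifiable from polynomially many samples above this SNR, even when $m$ and $p$ grow with $K$. Together the two theorems give the sensor count $2\log K/\log\mathrm{SNR}$.

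For fixed $m$ and $p$, Theorems 3 and 4 give the full picture. Put
$$q=\max\{p/2,\;p-m+1\}\le p,\tag{1}$$
let the SNR be a fixed power of $K$, and let $N$ be the record length.

| SNR | Best possible performance |
|---|---|
| above $K^{2/q}$ | C-CRB attained, with polynomial $N$ and time |
| between $K^{2/p}$ and $K^{2/q}$ | polynomial $N$ and time, but C-CRB missed by a power of $K$ |
| between $K^{1/p}$ and $K^{2/p}$ | $\log N=K^{2/p+o(1)}/\mathrm{SNR}$ is necessary and sufficient |
| below $K^{1/p}$ | $\log N=K^{1/p+o(1)}$ is necessary and sufficient |

These are thresholds of the estimation problem, not of SCS in particular. The polynomials involved have large degree, and for growing dimensions our estimator is an exhaustive search.

Section II states the model and Section III the converse. Sections IV and V present the estimators. Section VI analyzes the fixed-dimensional case, and Section VII gives examples. Proofs are in the Appendix. The notation is as follows.

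| Symbol | Meaning |
|---|---|
| $\lambda_n$ | mode active at time $n$ |
| $z_n$, $\bar z_n$ | noisy and noise-free input-output vectors |
| $M$ | $K^{1/p}$ |
| $\Lambda(x)$ | $x\log(1+\sigma^2x)$, where $\sigma^2=1/\mathrm{SNR}$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm, operator norm |
| $T_k$ | Chebyshev polynomial of degree $k$ |
| $c$, $C$ | positive constants that may change from line to line |

## II. PROBLEM FORMULATION AND ASSUMPTIONS

As in [1], we observe $z_n=(x_n,y_n)$ for $n=1,\dots,N$, where
$$x_n=d_n+e_n,\qquad y_n=\Theta_{\lambda_n}d_n+w_n .\tag{2}$$
The inputs $d_n$ and labels $\lambda_n$ are deterministic and unknown. Let $N_i$ be the number of times mode $i$ is active, and let $R_i=\sum_{n:\lambda_n=i}d_nd_n^T$.

In asymptotic statements $K\to\infty$, the other quantities may vary with $K$, and $N\ge(Km)^4$. We make the following assumptions.

**A1.** The noise vectors $(e_n,w_n)$ are independent $\mathcal N(0,\sigma^2I)$, with $\sigma$ known.

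**A2.** The inputs satisfy $m/4\le|d_n|^2\le m$. There is a constant $C_0$ such that, for every orthogonal projection $P$ of rank $\nu\ge1$ and every $t>0$,
$$\#\{n:|Pd_n|\le t\}\le\big((C_0t)^\nu+N^{-1/4}\big)N .$$
This is a deterministic excitation condition. It holds with high probability for standard Gaussian vectors conditioned on the norm constraint. Ranks $\nu>1$ are used only in Theorem 4(b).

**A3.** The switching is *admissible*: for every $i$,
$$R_i\succeq\frac{N}{K\log K}\,I,\qquad N_i\le\frac{N\log K}{K}.$$
This is a quantitative form of the persistent excitation assumed in [1]. Taking traces gives $N_i\ge N/(K\log K)$. There is no dwell time, and the labels may depend on the inputs and on the matrices.

**A4.** The entries of the $\Theta_i$ are independent $\mathcal N(0,1/m)$. This replaces the rank condition of [1]. Each noise-free output then has variance between $1/4$ and $1$, so we set $\mathrm{SNR}=\sigma^{-2}$.

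Fix an accuracy $\epsilon=K^{-b}$, where $b\ge4$ is any constant. An estimator *succeeds* if it returns $K$ matrices that, in some order, lie within $\epsilon$ of $\Theta_1,\dots,\Theta_K$. Its risk is
$$\mathbb E_\Theta\ \max_{\lambda\text{ admissible}}\ \Pr(\text{failure}).$$
The estimator is *reliable* if its risk tends to $0$ for every input satisfying A2. Identification is *impossible* if the risk tends to $1$ for every estimator and every such input.

## III. A MASKING STRUCTURE

### A. Masking: a sketch of ideas

Take $p=1$ and suppose that, at some time, three modes would produce the outputs $\mu-h$, $\mu$ and $\mu+h$. Replace the middle mode by a fair coin toss between the other two. The law of $y_n$ changes by only $O(h^2/\sigma^2)$.

With more neighbors one can cancel more terms of the Taylor series. The coefficients then have both signs. This is harmless if they are bounded, because they can be absorbed into the probabilities with which the neighbors are already used.

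The neighbors may be different at each time. It therefore does not matter whether any matrix is close to the masked one. It matters only that $K$ points are crowded into a bounded region of $\mathbb R^p$, where their typical spacing is $1/M$.

### B. The masking theorem

The following result is nonasymptotic and uses only A1.

**Theorem 1.** *For each $\delta\in(0,1/4)$ there is $c>0$ with the following property. Let $M\ge1/c$, and let the matrices and inputs be arbitrary subject to*
$$\frac1{NK}\sum_{i,n}|\Theta_id_n|^2\le2p .\tag{3}$$
*Then, for at least $(1-4\delta)K$ modes $i$, there is a random switching sequence with independent labels such that:*

1. *Every mode, including $i$, has probability at most $2/K$ at all times, and at least $1/(2K)$ at $N/2$ or more times.*
2. *The law of the record is within total variation distance*
$$NK\exp\big(-c\,p\,\Lambda(M)\big)\tag{4}$$
*of its law when the labels are independent and uniform on the other $K-1$ modes.*

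**Corollary 1.** *Under A1–A4, identification is impossible if $M\to\infty$ and $\log N=o(p\Lambda(M))$.*

*Proof.* See Appendix B. ∎

*Remark 1.* The bound (4) also applies to an observer who is given the inputs and all $K$ matrices, and who has only to decide whether mode $i$ occurs. It therefore limits the detection of the number of modes, a problem raised in [1].

*Remark 2.* If the inputs are distinct, every label sequence comes from some partition of the input domain. The converse then applies to PLMs with unrestricted partitions.

## IV. IDENTIFICATION VIA SHORT LISTS

### A. Two ingredients

The first ingredient removes the noise bias from a polynomial statistic. For a real polynomial $F$ on $\mathbb R^\nu$ and noise level $\sigma$, define, as in [16],
$$\tilde F(z)=\mathbb E\,F(z+\mathrm i\sigma\xi'),\qquad \xi'\sim\mathcal N(0,I).$$
This is a real polynomial of the same degree.

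**Lemma 1.** *Let $z=\bar z+\sigma\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $\xi'$. Then*
$$\mathbb E\tilde F(z)=F(\bar z),\qquad \mathbb E\tilde F(z)^2\le\mathbb E\,|F(\bar z+\sigma(\xi+\mathrm i\xi'))|^2 .\tag{5}$$
*If $\deg F\le D$ and $|F|\le A$ on the cube $\bar z+[-1,1]^\nu$, the last expectation is at most $A^2(2e^{25\Lambda(D)})^\nu$.*

The second ingredient is that, at scales below $1/M$, only a bounded number of modes compete for a sample. Put
$$B=1+\sqrt{p/m}+2\sqrt{(\log K)/m}.$$

**Lemma 2.** *Under A4, with probability at least $1-2/K$,*
$$\|\Theta_i\|\le B\quad\text{and}\quad\|\Theta_i-\Theta_j\|\ge K^{-3}\qquad\text{for all }i\ne j.\tag{6}$$
*For any fixed $d$ with $|d|^2\ge m/4$, the probability that some ball of radius $\rho\sqrt p$ contains more than $k$ of the points $\Theta_id$ is at most $K(7M\rho)^{pk}$.*

Both lemmas are proved in Appendix A.

### B. The short list estimator

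Let $\mathrm{SNR}\ge M^s$ with $s>2$. Choose $\eta\in(0,1]$ with $2+6\eta\le s$, and set
$$k=\lceil4/\eta\rceil,\quad\tau=M^{-1-2\eta},\quad\gamma=\tfrac14K^{-2}(\epsilon K^{-3})^{2k},\quad\zeta^2=\gamma/(mp^k).$$
Draw fresh standard Gaussian vectors $\xi_n$ and form $z_n^\pm=z_n\pm\sigma\xi_n$. These are independent observations of $\bar z_n$, each with noise variance $2\sigma^2$.

A *candidate* is a set of at most $K$ matrices $\Psi_j$ from a $\zeta$-net of $\{\|\Psi\|\le B\}$. For a given candidate, the first copy of the data defines a list of plausible labels,
$$L_n=\{j:|y_n^+-\Psi_jx_n^+|\le\tau\sqrt p\}.$$
If $|L_n|\le k$, put $F_n(x,y)=\prod_{j\in L_n}|y-\Psi_jx|^2$, an empty product being $1$. Otherwise put $F_n=0$.

The second copy tests the candidate. It is accepted if
$$\#\{n:|L_n|>k\}\le N/K^2\qquad\text{and}\qquad\frac1N\sum_n\tilde F_n(z_n^-)\le2\gamma,\tag{7}$$
where $\tilde F_n$ is formed at noise level $\sqrt2\sigma$. The estimator returns a smallest accepted candidate.

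**Theorem 2.** *Assume A1–A4 and fix $s>2$. There is $C$ such that this estimator is reliable whenever $M\to\infty$, $\mathrm{SNR}\ge M^s$, $N\ge(Km)^C$ and $\log N\le\min(m,p)\,M^{o(1)}$.*

*Proof.* See Appendix C. ∎

**Corollary 2 (number of sensors).** *Assume A1–A4, with $p=o(\log K)$, $p=O(m)$ and $m\le K^{O(1)}$. Fix $\eta\in(0,1)$.*

- *If $p\log\mathrm{SNR}\ge(2+\eta)\log K$, there is a reliable estimator with $N=K^{O(1)}$.*
- *If $p\log\mathrm{SNR}\le(2-\eta)\log K$, identification is impossible whenever $\log N=o(pK^{\eta/p})$. This includes every polynomial $N$.*

*Proof.* We have $M\to\infty$, and polynomial $N$ means $\log N=O(p\log M)$. The first claim follows from Theorem 2. In the second case $\Lambda(M)\ge M\log(1+M^{\eta-1})\ge M^\eta/2$, so Corollary 1 applies. ∎

At the threshold, the condition $p=o(\log K)$ says only that the SNR tends to infinity, however slowly.

## V. THE LOCAL DECOUPLING ALGORITHM

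From now on $m$ and $p$ are fixed. The search over whole systems can then be replaced by searches over $k$ modes at a time, because a small window in the observation space meets only $k$ modes.

We use a polynomial window. By Lemma 1 its noise bias can be removed even when the window is narrower than the noise. For an odd integer $\kappa$, put $h=(\log K)/\kappa$ and
$$g(u)=\left(\frac{h\,T_\kappa(|u|/\log K)}{|u|}\right)^{2\ell}.$$
This is a polynomial in $u$ of degree less than $2\ell\kappa$. With $|u|=\log K\,\sin\varphi$, it equals $(\sin\kappa\varphi/(\kappa\sin\varphi))^{2\ell}$. Hence
$$g(u)\ge(2/\pi)^{2\ell}\ \text{ for }|u|\le h,\qquad0\le g(u)\le\min\{1,(h/|u|)^{2\ell}\}\ \text{ for }|u|\le\log K.\tag{8}$$

For a center $o$ and a tuple $\Psi=(\Psi_1,\dots,\Psi_k)$, define
$$F_{o,\Psi}(z)=g(z-o)\prod_{j=1}^k|y-\Psi_jx|^2 .$$
Let $\mathcal O$ be an $h$-net of the ball of radius $(\log K)/4$ in $\mathbb R^{m+p}$, and let $\mathcal G$ be a $\zeta$-net of $\{\|\Psi\|\le B\}$. The values of $k,\ell,\kappa,\gamma,\zeta$ for this algorithm are given in Appendix D.

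> **Algorithm 1: Local decoupling**
>
> 1. For every $o\in\mathcal O$ and $\Psi\in\mathcal G^k$, compute $\hat J(o,\Psi)=N^{-1}\sum_n\tilde F_{o,\Psi}(z_n)$.
> 2. Call $\Psi$ *feasible at $o$* if $\hat J(o,\Psi)\le2\gamma$.
> 3. Keep a matrix of $\mathcal G$ if, at some center, every feasible tuple has an entry within $2\epsilon/3$ of it.
> 4. Return a maximal set of kept matrices whose pairwise distances exceed $2\epsilon$.

*Remark 3.* Suppose that only some of the $K$ modes occur, and that A3 holds for those. The proofs of Theorems 2 and 3 apply unchanged, and the estimators return one matrix for each mode that occurs. Thus they also detect the number of modes.

## VI. PERFORMANCE ANALYSIS

### A. The record length at every SNR

**Theorem 3.** *Assume A1–A4, and fix $m$, $p$ and $\eta>0$. There is $C$ such that, for every noise level, Algorithm 1 is reliable when*
$$N\ge K^C\exp\big(K^\eta\Lambda(M)\big).$$
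*It uses at most $NK^C$ arithmetic operations.*

*Proof.* See Appendix D. ∎

The same function $\Lambda$ appears here and in the converse. For $\mathrm{SNR}=M^s$ we have $\Lambda(M)=M^{\min(2-s,1)+o(1)}$. Theorem 3 and Corollary 1 therefore give the following.

**Corollary 3.** *Let $m$, $p$ and $s$ be fixed, and let $\mathrm{SNR}=M^s$. If $s>2$, polynomial record length and time suffice. If $s<2$, put $E=\min(2-s,1)$. For every $\eta>0$, Algorithm 1 is then reliable if $\log N\ge M^{E+\eta}$, and identification is impossible if $\log N\le M^{E-\eta}$.*

### B. Clairvoyant Cramér–Rao bound

By symmetry we consider mode 1. With equal noise variances, the C-CRB of [1] for $\mathrm{vec}(\Theta_1^T)$ reduces to
$$\sigma^2(I+\Theta_1\Theta_1^T)\otimes R_1^{-1}.\tag{9}$$
Under A3 and (6), its trace is $K^{o(1)}\sigma^2K/N$.

We refine Algorithm 1 in three steps.

1. Form $z_n^+=z_n+\sigma(\log K)\xi_n$ and $z_n^-=z_n-\sigma\xi_n/\log K$. These are independent, and $z_n^-$ has noise variance $\sigma_-^2=(1+o(1))\sigma^2$.
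2. Run Algorithm 1 on $z^+$ with $\epsilon\le\sigma$, obtaining $\Psi_1,\dots,\Psi_K$. Put $\tau=\sigma K^\eta$ for a small constant $\eta$. Assign time $n$ to mode $i$ if $i$ is the only index with $|y_n^+-\Psi_ix_n^+|\le\tau$. Discard the other times.
3. Let $X$ and $Y$ contain the $x_n^-$ and $y_n^-$ from the set $S$ of times assigned to mode $i$. Return $\hat\Theta_i=YX^T(XX^T-|S|\sigma_-^2I)^{-1}$.

**Theorem 4.** *Assume A1–A4. Fix $m$, $p$ and $s>0$, let $\mathrm{SNR}=M^s$, and let $q$ be given by (1). Suppose that $K^C\le N\le\exp(K^{o(1)})$ for a sufficiently large constant $C$.*

*(a) If $s>2p/q$, the refined estimator, after relabeling, attains (9):*
$$\sigma^{-1}(I+\Theta_1\Theta_1^T)^{-1/2}(\hat\Theta_1-\Theta_1)R_1^{1/2}$$
*converges in law to a standard Gaussian matrix. The convergence is uniform over admissible switching sequences and over systems outside a set of probability $o(1)$.*

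*(b) If $s<2p/q$, there is $c>0$ such that every estimator of $\Theta_1$, even one given the inputs and $\Theta_2,\dots,\Theta_K$, satisfies*
$$\mathbb E_\Theta\max_{\lambda\text{ admissible}}\Pr\Big(\|\hat\Theta_1-\Theta_1\|^2\ge K^c\,\frac{\sigma^2K}N\Big)\ge\frac12-o(1).$$

*Proof.* See Appendices E and F. ∎

*Remark 4.* The two terms in (1) have a simple meaning. Another mode comes within $\sigma$ of mode 1 at about a fraction $K\sigma^p$ of the inputs. The switching can confine mode 1 to those inputs once this fraction exceeds $1/K$, which gives the term $p/2$. Such inputs exist only if some $\Theta_j-\Theta_1$ shrinks a unit vector to length about $\sigma$, which gives the term $p-m+1$.

## VII. EXAMPLES

The table evaluates the thresholds for several sensor configurations, up to factors $K^{o(1)}$. The first two are those simulated in [1].

| Configuration | Largest $K$ for SCS | Breakdown SNR | SNR for the C-CRB |
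|---|---|---|---|
| $m=p=1$ | 2 | $K^2$ | $K^2$ |
| $m=p=2$ | 2 | $K$ | $K^2$ |
| $m\ge2$, $p=1$ | 1 | $K^2$ | $K^4$ |
| $m=2$, $p=4$ | 3 | $K^{1/2}$ | $K^{2/3}$ |

Asymptotically, each doubling of $K$ raises the first threshold by about $6/p$ dB and the second by about $6/q$ dB. The thresholds coincide exactly when there is a single input.

## VIII. CONCLUSIONS

Under arbitrary switching, $p$ output sensors support about $\mathrm{SNR}^{p/2}$ modes. Beyond that number no choice of system or input avoids a superpolynomial record length, and random systems come within an arbitrarily small power of it. With two or more inputs, the clairvoyant bound requires a strictly higher SNR than identification does.

Three problems remain open: the computational cost when $m$ grows, the exact loss between the two thresholds, and the sensor count at a fixed SNR. For the last, Corollary 1 shows that $o(\log K)$ sensors are never enough.

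## REFERENCES

[1] L. Li, W. Dong, Y. Ji, and L. Tong, "Spectral clustering on subspace for parameter estimation of jump linear models," arXiv:1307.0326, 2013.

[2] S. Paoletti, A. Juloski, G. Ferrari-Trecate, and R. Vidal, "Identification of hybrid systems: A tutorial," *Eur. J. Control*, vol. 13, 2007.

[3] G. Ferrari-Trecate, M. Muselli, D. Liberati, and M. Morari, "A clustering technique for the identification of piecewise affine systems," *Automatica*, vol. 39, 2003.

[4] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, vol. 42, 2014.

[5] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] F. Lauer, "On the complexity of switching linear regression," *Automatica*, vol. 74, 2016.

[7] R. Vidal, S. Soatto, Y. Ma, and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," in *Proc. IEEE CDC*, 2003.

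[8] S. Hojjatinia, C. M. Lagoa, and F. Dabbene, "Identification of switched autoregressive exogenous systems from large noisy datasets," *Int. J. Robust Nonlinear Control*, vol. 30, 2020.

[9] A. T. Chaganty and P. Liang, "Spectral experts for estimating mixtures of linear regressions," in *Proc. ICML*, 2013.

[10] I. Diakonikolas and D. M. Kane, "Small covers for near-zero sets of polynomials and learning latent variable models," arXiv:2012.07774, 2020.

[11] "Learning mixtures of linear regressions in polynomial time," preprint, arXiv:2612.50967.

[12] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis, "What makes a good fisherman? Linear regression under self-selection bias," in *Proc. STOC*, 2023.

[13] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss, "The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures," in *Proc. COLT*, 2014.

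[14] O. Regev and A. Vijayaraghavan, "On learning mixtures of well-separated Gaussians," in *Proc. FOCS*, 2017.

[15] E. Romanov, T. Bendory, and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," in *Proc. COLT*, 2022.

[16] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Comm. Statist. Theory Methods*, vol. 18, 1989.

[17] D. García Rasines and G. A. Young, "Splitting strategies for post-selection inference," *Biometrika*, vol. 110, 2023.

[18] W. A. Fuller, *Measurement Error Models*. Wiley, 1987.

[19] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

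## APPENDIX

### A. Proofs of the lemmas

We use the following standard facts.

- **F1.** A ball of radius $r\sqrt\nu$ in $\mathbb R^\nu$ has volume at most $(r\sqrt{2\pi e})^\nu$.
- **F2.** A standard Gaussian $p\times m$ matrix has norm above $\sqrt p+\sqrt m+t$ with probability at most $e^{-t^2/2}$ [20].
- **F3.** A polynomial $Z$ of degree at most $2k$ in Gaussian variables satisfies $\Pr(|Z|>t(\mathbb EZ^2)^{1/2})\le C_k\exp(-c_kt^{1/k})$ [21, Ch. 6].
- **F4.** If $f$ has degree at most $D$ and $|f|\le A$ on $[-1,1]$, then $|f(w)|\le A\max_\pm|w\pm\sqrt{w^2-1}|^D\le A(1+2|w|)^D$ for all complex $w$. This is Bernstein's inequality [19].

By concavity of the logarithm, $\Lambda(tx)\le t^2\Lambda(x)$ for $t\ge1$.

*Proof of Lemma 1.* The coordinates of $\omega=\xi+\mathrm i\xi'$ are independent and rotation invariant in $\mathbb C$. Every nonconstant monomial in $\omega$ therefore has mean zero. This proves unbiasedness, and Jensen's inequality gives the rest of (5).

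Applying F4 in each coordinate gives $|F(\bar z+\sigma\omega)|\le A\prod_j(1+2\sigma|\omega_j|)^D$. Since $\mathbb Ee^{|\omega_j|^2/4}=2$, it suffices to show that
$$2D\log(1+2\sigma r)\le r^2/4+25\Lambda(D)\qquad(r\ge0).$$
Put $v=D\sigma^2$. If $v\le1$, the left side is at most $4D\sigma r\le r^2/4+16Dv$, and $Dv\le\Lambda(D)/\log2$. If $v>1$, then $1+2\sigma r\le\sqrt v\,(1+2r/\sqrt D)$. The left side is then at most
$$D\log v+4r\sqrt D\le\Lambda(D)+r^2/4+16D,$$
and $D\le\Lambda(D)/\log2$. ∎

*Proof of Lemma 2.* The norm bound follows from F2 with $t=2\sqrt{\log K}$. The first row of $\Theta_i$ has density at most $(m/2\pi)^{m/2}$. By F1, for any fixed $\Psi$ and $t\le1/2$,
$$\Pr(\|\Theta_i-\Psi\|\le t)\le(\sqrt e\,t)^m\le2t.\tag{10}$$
A union bound gives the separation in (6).

The points $\Theta_id$ are independent, with density at most $(2/\pi)^{p/2}$. By F1, each falls in a given ball of radius $2\rho\sqrt p$ with probability at most $(7\rho)^p$. If $k+1$ points share a ball of radius $\rho\sqrt p$, then $k$ of them lie within $2\rho\sqrt p$ of the remaining one. This has probability at most $K^{k+1}(7\rho)^{pk}=K(7M\rho)^{pk}$. ∎

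The converses need one more lemma.

**Lemma 3.** *Under A2, any $N/2$ of the inputs satisfy $\sum d_nd_n^T\succeq cNI$. If the labels are independent, with $\mathbb ER_i\succeq c(N/K)I$ and $\mathbb EN_i\le CN/K$ for all $i$, then the switching is admissible with probability $1-O(1/K)$.*

*Proof.* For a unit vector $u$, at most $N/4$ inputs have $|u^Td_n|\le1/(8C_0)$. This gives the first claim. For the second, $\mathbb E\|R_i-\mathbb ER_i\|_F^2\le Nm^2$ and $\mathrm{Var}\,N_i\le N$. By Chebyshev's inequality and a union bound, A3 fails with probability $O(K^3m^2/N)$. ∎

### B. Proof of Theorem 1 and Corollary 1

*Step 1: polynomial approximation.* Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_p)$, and let $L\ge1$ be an integer. We claim that, for $\mu$ in any cube of side 2, there is $Q(y,\mu)$, polynomial in $\mu$ of total degree at most $pL$, with
$$\int|\phi(y-\mu)-Q(y,\mu)|\,dy\le(10L)^pe^{-p\Lambda(L)/8}.\tag{11}$$
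If $\Lambda(L)<1$, take $Q=0$. Otherwise translate the cube to $[-1,1]^p$.

In one dimension, $\phi(y-\mu)=\sum_{k\ge0}f_k(y)T_k(\mu)$, where
$$f_k(y)=\frac{2-\mathbf 1_{k=0}}{2\pi}\int_0^{2\pi}\phi(y-\cos\theta)\,e^{\mathrm ik\theta}\,d\theta .$$
For complex $\mu$ we have $\int|\phi(y-\mu)|dy=\exp((\mathrm{Im}\,\mu)^2/2\sigma^2)$. Shifting the contour by $\mathrm ia$ therefore gives
$$\|f_k\|_1\le2e^{-ka}\exp(\sinh^2a/2\sigma^2).$$
Choose $a=\frac12\log(1+\sigma^2L)$. Then $\sinh^2a\le\frac a2\sinh2a\le\frac a2(e^{2a}-1)=a\sigma^2L/2$.

Multiply the $p$ one-dimensional expansions, and let $Q$ consist of the terms of total degree at most $pL$. The other terms have total $L^1$ norm at most
$$\left(\frac{2e^{aL/4}\,e^{-aL/2}}{1-e^{-a/2}}\right)^p.$$
Now $aL=\Lambda(L)/2$, and $(1-e^{-a/2})^{-1}\le1+2/a\le5L$. This proves (11).

*Step 2: redundant modes.* Call $(i,n)$ *bounded* if $|\Theta_id_n|^2\le2p/\delta$. By (3), all but a fraction $\delta$ of the pairs are bounded.

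Partition $\mathbb R^p$ into cubes of side 2. By F1, at most $C_1^p$ cubes meet the ball of radius $\sqrt{2p/\delta}$, where $C_1\ge1$ depends only on $\delta$. Let $\mathcal F$ be the space of functions on these cubes that are polynomial of degree at most $pL$ on each. With $L=\lfloor\delta M/(2eC_1)\rfloor$, which is at least 1 for large $M$,
$$\dim\mathcal F\le C_1^p\binom{pL+p}{p}\le(2eC_1L)^p\le\delta K .$$

Fix $n$. For each bounded pair $(j,n)$, let $v_j$ be the functional on $\mathcal F$ given by evaluation at $\mu_j=\Theta_jd_n$. Among these functionals, choose a basis $\{v_j:j\in J_n\}$ of their span that has maximal volume. By Cramer's rule, every other one satisfies
$$v_i=\sum_{j\in J_n}a_jv_j,\qquad|a_j|\le1.\tag{12}$$
Since $\mathcal F$ contains the constants, $\sum_ja_j=1$.

Call $(i,n)$ *redundant* if it is bounded and $i\notin J_n$. All but a fraction $2\delta$ of the pairs are redundant. Hence at least $(1-4\delta)K$ modes are redundant at $N/2$ or more times. Let $i$ be such a mode.

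*Step 3: the switching.* Start from the uniform law on the other $K-1$ modes. Whenever $(i,n)$ is redundant, give mode $i$ probability $1/(2K)$, and subtract $a_j/(2K)$ from the probability of each $j\in J_n$. The result is a probability law with property 1.

The law of $x_n$ is unchanged. The density of $y_n$ changes by
$$\frac1{2K}\Big(\phi(y-\mu_i)-\sum_{j\in J_n}a_j\phi(y-\mu_j)\Big).$$
By (12), the piecewise polynomial $Q$ cancels in this expression. Its $L^1$ norm is therefore at most the right side of (11). We have $(10L)^p\le K$ and $\Lambda(L)\ge(L/M)^2\Lambda(M)$. Summing over $n$ proves (4). ∎

*Proof of Corollary 1.* Fix $\delta$. The variables $(Np)^{-1}\sum_n|\Theta_id_n|^2$ are independent over $i$, with mean at most 1 and second moment at most 3. Hence (3) holds with probability $1-O(1/K)$.

By symmetry, mode $K$ satisfies the conclusion of Theorem 1 with probability at least $1-4\delta-o(1)$. Its switching sequence is admissible with probability $1-o(1)$ by Lemma 3, and (4) tends to zero.

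The comparison record is independent of $\Theta_K$. By (10), a list of $K$ matrices computed from that record contains one within $\epsilon$ of $\Theta_K$ with probability at most $2K\epsilon$. The risk is therefore at least $1-4\delta-o(1)$, and $\delta$ was arbitrary. ∎

### C. Proof of Theorem 2

Since $p\le\log K\le\log N$, the hypotheses give $B=M^{o(1)}$. Also $\sigma\le\tau M^{-\eta}$.

Call time $n$ *crowded* if some ball of radius $2\tau\sqrt p$ contains more than $k$ of the points $\Theta_id_n$. By Lemma 2, this has probability at most $K(14M^{-2\eta})^{pk}\le K^{-3}$. With probability $1-O(1/K)$, therefore, (6) holds and at most $N/K^2$ times are crowded. Fix such a system and any admissible switching.

*Concentration.* Condition on $z^+$, which fixes the $F_n$ for every candidate. For complex $z$ we have $|F_n(z)|\le(1+2B|z|)^{2k}$. By (5), the difference
$$\frac1N\sum_n\big(\tilde F_n(z_n^-)-F_n(\bar z_n)\big)\tag{13}$$
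has mean zero and variance at most $(Km)^{O(1)}/N$. It is a polynomial of degree at most $2k$ in Gaussian variables.

There are at most $(K+1)(3B/\zeta)^{pmK}$ candidates, and $1/\gamma=K^{O(1)}$. By F3 and a union bound, for $C$ large enough, (13) is at most $\gamma$ in absolute value for all candidates with probability $1-o(1)$.

*The true system is accepted.* Let $\Psi_j$ be a net point nearest to $\Theta_j$. The noise in $y_n^+-\Psi_jx_n^+$ has covariance at most $4\sigma^2B^2I$. With probability $1-o(1)$, for all $n$ and $j$ its norm is at most
$$2\sigma B(\sqrt p+3\sqrt{\log N})\le\tau\sqrt p/2.$$
The rounding error is at most $\zeta\sqrt m\le\tau/2$.

It follows that $\lambda_n\in L_n$. Moreover, for each $j\in L_n$, both $\Theta_jd_n$ and $\Psi_jd_n$ are within $2\tau\sqrt p$ of the true output. Thus $|L_n|>k$ only at crowded times. When $|L_n|\le k$, one factor of $F_n(\bar z_n)$ is at most $m\zeta^2$ and the others are at most $p$, so $F_n(\bar z_n)\le\gamma$. Both conditions in (7) hold.

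*A candidate that misses a mode is rejected.* Suppose that $\|\Psi_j-\Theta_i\|>\epsilon$ for all $j$, and that the first condition in (7) holds. Let $u_j$ be a top right singular vector of $\Psi_j-\Theta_i$, so that
$$|(\Psi_j-\Theta_i)d|\ge\epsilon|u_j^Td|\quad\text{for all }d.\tag{14}$$
By A2, only $O(N/K^2)$ times have $|u_j^Td_n|\le K^{-3}$ for some $j$. Mode $i$ is active at least $N/(K\log K)$ times. At $N/K^2$ or more of these, the list has at most $k$ entries and every factor is at least $(\epsilon K^{-3})^2$.

All terms $F_n(\bar z_n)$ are nonnegative, so their average is at least $4\gamma$. The second condition in (7) therefore fails.

Every accepted candidate thus has an entry within $\epsilon$ of each mode. By (6), no entry serves two modes. A smallest accepted candidate has exactly one entry for each. ∎

### D. Proof of Theorem 3

Put $\beta=\eta/10$, and let $\kappa$ be the least odd integer above $MK^{3\beta}$. On the event (6) we have $B=O(\sqrt{\log K})$, so $|\bar z_n|\le(\log K)/4$ for large $K$.

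*Each window meets at most $k$ modes.* Put $\rho=K^{-\beta}/M$. Take a $(\rho/B)$-net of the shell $\{m/4\le|d|^2\le m\}$ with $K^{O(1)}$ points. By Lemma 2, at a given net point some ball of radius $2\rho$ contains more than $k$ outputs with probability at most $K(14K^{-\beta})^{pk}$.

Choose the constant $k$ so large that the union bound over the net tends to zero. With probability $1-o(1)$, for *every* $d$ in the shell, no ball of radius $\rho$ then contains more than $k$ of the points $\Theta_id$. Fix such a system, satisfying (6), and any admissible switching.

If $(d,\Theta_id)$ and $(d',\Theta_jd')$ both lie within $K^\beta h$ of a center, then
$$|\Theta_jd-\Theta_id|\le2(1+B)K^\beta h\le\rho .$$
Thus the points $\bar z_n$ within $K^\beta h$ of any center come from at most $k$ modes.

*The remaining parameters.* Choose a constant $a$ with $|\mathcal O|\le K^a$, and put
$$\gamma=K^{-a-3}(\epsilon K^{-a-3})^{2k},\qquad\zeta^2=\gamma/(2Km).$$
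Then $\zeta\le\epsilon/3$. Finally choose a constant integer $\ell$ with $K^{1-2\ell\beta}\le\gamma/2$.

On $\{|z|\le(\log K)/2\}$, any product of at most $k$ squared residuals is at most $K$. Hence $0\le F_{o,\Psi}\le K$ there. Write $J(o,\Psi)=N^{-1}\sum_nF_{o,\Psi}(\bar z_n)$.

*Concentration.* We have $\deg F_{o,\Psi}\le MK^{4\beta}$ and $\Lambda(MK^{4\beta})\le K^{8\beta}\Lambda(M)$. By Lemma 1, $\hat J$ is unbiased for $J$, with variance at most $N^{-1}K^3\exp(K^\eta\Lambda(M))$. There are $K^{O(1)}$ pairs $(o,\Psi)$. For $C$ large enough, Chebyshev's inequality gives $|\hat J-J|\le\gamma$ for all of them with probability $1-o(1)$.

*Every kept matrix is near a mode.* Fix a center. Form a tuple from the rounded versions of the modes that occur within $K^\beta h$ of it, padded if necessary with copies of any rounded active mode.

Samples within this distance contribute at most $Km\zeta^2=\gamma/2$ to $J$. By (8), the others contribute at most $K^{1-2\ell\beta}\le\gamma/2$. The tuple is therefore feasible. Consequently every kept matrix is within $2\epsilon/3+\zeta\le\epsilon$ of a mode.

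*Every mode is near a kept matrix.* For each mode $i$, some center $o$ has at least $K^{-a-2}N$ of that mode's points $\bar z_n$ within distance $h$. Suppose that every entry of $\Psi$ is farther than $\epsilon/3$ from $\Theta_i$.

As in (14), A2 shows that at least half of these points have all $k$ residuals at least $\epsilon K^{-a-3}/3$. By (8), for large $K$,
$$J(o,\Psi)\ge\tfrac12(2/\pi)^{2\ell}K^{-a-2}(\epsilon K^{-a-3}/3)^{2k}\ge4\gamma .$$
Such a tuple is not feasible at $o$. The rounded version of $\Theta_i$ is therefore kept.

Since $K^{-3}>4\epsilon$, Step 4 returns exactly one matrix for each mode. Each $\tilde F_{o,\Psi}$ has $K^{O(1)}$ coefficients, obtained from those of $F_{o,\Psi}$ and the Gaussian moments. This gives the operation count. ∎

### E. Proof of Theorem 4(a)

Choose $\eta$ so small that $\tau=\sigma K^\eta\le K^{-1/q-2\eta}$. Define the set of ambiguous times
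$$\mathcal A=\{n:|(\Theta_j-\Theta_1)d_n|\le2\tau\text{ for some }j\ne1\}.$$
We claim that $|\mathcal A|\le NK^{-1-\eta}$ with probability $1-o(1)$ over the system.

If $q=p/2$, then $\mathbb E|\mathcal A|=O(NK\tau^p)=O(NK^{-1-2\eta})$, and Markov's inequality applies.

If $q=p-m+1$, take a $(\tau/B)$-net of the unit sphere in $\mathbb R^m$ with $O((B/\tau)^{m-1})$ points. On (6), a nonempty $\mathcal A$ forces $|(\Theta_j-\Theta_1)u|\le6\tau$ for some $j\ne1$ and some net point $u$. This has probability $O(KB^{m-1}\tau^q)=o(1)$. The claim follows.

Since $s>2p/q\ge2$, Theorem 3 applies to $z^+$ with polynomial $N$. Relabel its output so that $\|\Psi_j-\Theta_j\|\le\sigma$. With probability $1-o(1)$, for all $n$ and $j$, the residual $y_n^+-\Psi_jx_n^+$ differs from $(\Theta_{\lambda_n}-\Theta_j)d_n$ by at most $\sigma K^{o(1)}<\tau$.

On this event the set $S$ assigned to mode 1 contains only times of mode 1, and it contains all such times outside $\mathcal A$. Let $D_S$ be the matrix of the corresponding inputs. By A3 and the claim,
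$$R_1^{-1/2}D_SD_S^TR_1^{-1/2}\to I.\tag{15}$$

Condition on $z^+$. This fixes $S$ and leaves the law of $z^-$ unchanged. Write
$$X=D_S+V,\qquad U=Y-\Theta_1X,\qquad H=XX^T-|S|\sigma_-^2I .$$
Then
$$\hat\Theta_1-\Theta_1=(UD_S^T+Z)H^{-1},\qquad Z=UV^T+|S|\sigma_-^2\Theta_1 .$$
We have $\|H-D_SD_S^T\|=O_P(\sigma\sqrt N)$, so $R_1^{1/2}H^{-1}R_1^{1/2}\to I$ in probability.

The matrix $Z$ is a sum of $|S|$ independent centered terms, so $\|Z\|=O_P(B\sigma^2\sqrt{N_1})$. By A3,
$$\sigma^{-1}\|ZR_1^{-1/2}\|=O_P(B\sigma\log K)=o_P(1).$$

Finally, the columns of $U$ are independent $\mathcal N(0,\sigma_-^2(I+\Theta_1\Theta_1^T))$. By (15), the Gaussian matrix $\sigma^{-1}(I+\Theta_1\Theta_1^T)^{-1/2}UD_S^TR_1^{-1/2}$ has covariance tending to the identity. All these bounds are uniform over admissible switching. ∎

### F. Proof of Theorem 4(b)

Write $\sigma=K^{-1/q+3\eta}$, where $\eta>0$ because $s<2p/q$. Put
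$$\tau=\sigma K^{-\eta},\qquad r=\sigma K^{-2\eta},\qquad\alpha=K^{-2}r^{-p}.$$
Since $q\ge p/2$, we have $\alpha\le K^{-\eta}$. Fix unit vectors $u\in\mathbb R^p$ and $v\in\mathbb R^m$. Condition on $\Theta_1$, and suppose that $\|\Theta_1\|\le b_0$ for a constant $b_0$. Implied constants may depend on $b_0$.

*Step 1: near coincidences.* Define
$$\mathcal P=\{(n,j):j\ge2,\ |(\Theta_j-\Theta_1)d_n-\tau u|\le r\},\qquad W_j=\frac1N\sum_{n:(n,j)\in\mathcal P}d_nd_n^T .$$
The $W_j$ are independent. Each pair belongs to $\mathcal P$ with probability between $cr^p$ and $Cr^p$. By Lemma 3, $cr^pI\preceq\mathbb EW_j\preceq Cr^pI$.

Put $\nu=\min(p,m-1)$, and let $P_n$ be an orthogonal projection of rank $\nu$ with $P_nd_n=0$. Given $\Theta_jd_n$, the vector $\Theta_jd_{n'}$ is Gaussian with covariance at least $|P_nd_{n'}|^2I/m$. Both $(n,j)$ and $(n',j)$ therefore lie in $\mathcal P$ with probability
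$$O\big(r^p\min\{1,(r/|P_nd_{n'}|)^\nu\}\big),$$
where the minimum is read as 1 if $\nu=0$. By A2, the average of this minimum over $n'$ is at most
$$N^{-1/4}+\int_0^1\min\{1,(C_0r)^\nu/x\}\,dx=O(r^\nu\log K).$$
Hence $\mathbb E\|W_j\|_F^2=O(r^{p+\nu}\log K)$, and
$$\frac{\mathbb E\|\sum_j(W_j-\mathbb EW_j)\|_F^2}{(Kr^p)^2}=O\Big(\frac{\log K}{Kr^{p-\nu}}\Big).$$
This tends to zero, because $p-\nu\le q$ and $Kr^q=K^{q\eta}$. With probability $1-o(1)$, therefore,
$$\alpha\sum_{(n,j)\in\mathcal P}d_nd_n^T\succeq c\frac NKI,\qquad\alpha|\mathcal P|\le C\frac NK.\tag{16}$$
By a binomial tail bound, with probability $1-o(1)$ each $n$ also lies in only $O(Kr^p+\log N)=o(1/\alpha)$ pairs. Fix a system with these properties.

*Step 2: two models.* Put $\delta^2=K^{1+\eta}\sigma^2/N$, $\Theta_1'=\Theta_1+\delta uv^T$ and $t_n=\delta v^Td_n$. Since $N\ge K^C$, we have $|t_n|\le r$.

At time $n$, enter *branch $j$* with probability $\alpha$, for each $j$ with $(n,j)\in\mathcal P$. With the remaining probability, which is $1-o(1)$, choose a mode uniformly from $2,\dots,K$.

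In branch $j$, the first model uses $\Theta_1$ or $\Theta_j$ with equal probability. The second model uses $\Theta_1'$ with probability $\frac12+t_n/(2\tau)$, and $\Theta_j$ otherwise. By (16) and Lemma 3, both switching sequences are admissible with probability $1-o(1)$.

*Step 3: their divergence.* Fix $(n,j)\in\mathcal P$, and write $t=t_n$, $\theta=t/(2\tau)$ and $\mu=(\Theta_j-\Theta_1)d_n$. Then $|\mu-\tau u|\le r$ and $|\mu|\le2\tau\le\sigma$.

Move the origin of the output space to $\Theta_1d_n$, and let $\phi_a$ be the density of $\mathcal N(a,\sigma^2I)$. The output densities $f$ and $f'$ of the two models in this branch satisfy
$$f\ge\tfrac12\phi_0,\qquad f'-f=(\tfrac12+\theta)\phi_{tu}-\tfrac12\phi_0-\theta\phi_\mu .$$
For $|a|\le\sigma$, write $\phi_a/\phi_0=1+a^Ty/\sigma^2+\varrho_a$. In $L^2(\phi_0)$,
$$\|\varrho_a\|^2=e^{|a|^2/\sigma^2}-1-|a|^2/\sigma^2\le|a|^4/\sigma^4 .$$

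In $(f'-f)/\phi_0$ the constant terms cancel. The linear term is $\theta(\tau u-\mu+tu)^Ty/\sigma^2$, whose norm is at most $2r|\theta|/\sigma=K^{-\eta}|t|/\sigma$. The remainders have norm at most $(t^2+4|\theta|\tau^2)/\sigma^2\le3K^{-\eta}|t|/\sigma$. Thus
$$\int\frac{(f'-f)^2}{f}\le32K^{-2\eta}\,\frac{t^2}{\sigma^2}.$$
By convexity, independence over time and (16), the Kullback–Leibler divergence between the two records is
$$O\big(\alpha|\mathcal P|K^{-2\eta}\delta^2/\sigma^2\big)=O(K^{-\eta}).$$

*Step 4: conclusion.* Let $\pi(\Theta)$ be the maximum, over admissible switching, of the probability that $\|\hat\Theta_1-\Theta_1\|\ge\delta/2$. Let $\Theta'$ be the system with $\Theta_1$ replaced by $\Theta_1'$.

By Pinsker's inequality, $\pi(\Theta)+\pi(\Theta')\ge1-o(1)$ on a set of systems of probability $\Pr(\|\Theta_1\|\le b_0)-o(1)$. Since $\delta\to0$, the laws of $\Theta$ and $\Theta'$ differ by $o(1)$ in total variation. Letting $b_0\to\infty$ gives $\mathbb E\pi(\Theta)\ge\frac12-o(1)$. This is the claim, with $c=\eta/2$. ∎
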